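# POWER INEQUALITIES FOR VARIABLE KERNEL ESTIMATES WITH ONE BANDWIDTH PER OBSERVATION

Claude

*Autonomous unpublished manuscript*

Keywords: Density estimation, variable kernel estimate, smoothing factor, minimum distance estimate, metric entropy, lower bounds.

ABSTRACT. Devroye, Lugosi and Udina asked whether one can tune the kernel estimate in which every observation has its own bandwidth. Let $R_n(f)$ be the expected $L_1$ error of the best bandwidth function, with no restriction on that function. For the normal kernel and other smooth kernels, we construct data-based bandwidths whose expected error is at most a constant times $R_n(f)^{2/3}$, for *all densities*, all $n$ and in every dimension. No density estimate achieves a larger exponent. For general kernels we compute the critical exponent from the Fourier transform of the kernel. It is $(d+1)/(2d+1)$ for the uniform kernel on a ball of $\mathbb R^d$, and it drops to $1/2$ when $d\ge2$ and every observation has its own ellipsoid. For smooth kernels, an error $\epsilon$ that the best bandwidth function reaches with $n$ observations can be matched, up to a constant, with $n/\epsilon$ observations, and in general not with a smaller order.

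## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R^d$. Fix a kernel $K$ with $\int K=1$ and write $K_h(x)=h^{-d}K(x/h)$. The variable kernel estimate of Breiman, Meisel and Purcell (1977) is

$$f_{n,H}(x)=\frac1n\sum_{i=1}^nK_{H_i}(x-X_i),\qquad H=(H_1,\dots,H_n).$$

When $H_i=h(X_i)$ for a function $h$, we write $f_{n,h}$. Our benchmark is

$$R_n(f)=\inf_h\mathbf E\int|f_{n,h}-f|,$$

where the infimum is over all measurable $h:\mathbb R^d\to(0,\infty)$. The function $h$ may depend on $f$ and $n$ in any way. Thus the benchmark covers the ideal square root law of Abramson (1982), its modifications (Terrell and Scott, 1992; Giné and Sang, 2010), and the piecewise constant bandwidths considered by Sain and Scott (1996). For consistency in $L_1$, see Devroye (1985).

A single bandwidth can be selected so that the error is asymptotically within a factor of 3 of the best, whatever the density (Devroye and Lugosi, 1996, 1997). Devroye, Lugosi and Udina (1998, Section 9) extended the method to bandwidth functions with $r$ pieces, at the price of an additive term that grows like $\sqrt r$. For partitions of the line into intervals, $R_n(f)$ is the limit of their benchmark as $r\to\infty$, and in that limit their bound is void. They asked what can be done when each observation has its own bandwidth, and suspected that inequalities of their type must fail.

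Later work treats restricted families or different estimates. Berlinet, Biau and Rouvière (2005) apply the combinatorial method to parametrized bandwidth functions. When the bandwidth depends on $x$ instead of $X_i$, Devroye and Lugosi (2000) show that no constant factor is possible, while Goldenshluger and Lepski (2014) give oracle inequalities in terms of majorants of the bias and the variation. We know of no earlier bound that compares a data-based estimate with $R_n(f)$ itself.

We show that the suspicion was correct, and that a universal inequality of another form holds nevertheless. For smooth kernels there are data-based bandwidths with

$$\sup_n\sup_f\frac{\mathbf E\int|f_{n,H}-f|}{R_n(f)^{2/3}}<\infty,$$

and $2/3$ is best possible. There is no additive term, no logarithm, and no measure of the richness of the class of bandwidth functions. The reason is that a bandwidth function with a small error is forced to produce an estimate whose mean is simple.

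## 2. The basic estimate.

We write $\|\cdot\|$ for the $L_1$ norm, $|S|$ for the Lebesgue measure of a set, and $\hat K(\xi)=\int K(x)e^{-2\pi i\xi\cdot x}dx$. Positive constants $C,c$ may change from line to line. They depend only on $K$, $d$ and the exponents named in the statement at hand.

Throughout, we assume that for some $\beta\in(0,1]$,

$$|K(x)|\le Ce^{-c|x|},\qquad\|K(\cdot-u)-K\|\le C|u|^\beta .$$

The kernel need not be positive, symmetric or continuous. Mollifying $K$ at scale $|h-h'|^{1/2}$ shows that, with $\alpha=\beta/2$,

$$\|K_h(\cdot-y)-K_{h'}(\cdot-y')\|\le C(|y-y'|+|h-h'|)^\alpha,\qquad h,h'\in[1,2].\tag{1}$$

Define

$$G(\xi)=\left(\int_1^2|\hat K(t\xi)|^2dt\right)^{1/2},\qquad q=\inf\left\{p\ge1:\int G^p<\infty\right\},\qquad\gamma_K=\frac2{2+q}.$$

Since $K\in L_2$, we have $1\le q\le2$ and $1/2\le\gamma_K\le2/3$. We call $K$ *smooth* if $\int G^p<\infty$ for some $p<1$.

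The bandwidths are obtained from a pilot estimate, which is built from step functions. Let $\mathcal M$ be the set of all mixtures of the functions $K_h(\cdot-y)$ with $y\in[0,1]^d$ and $h\in[1,2]$. A step function has *depth* $t$ if it vanishes off $[-2^t,2^t)^d$ and is constant on the dyadic cubes of side $2^{-t}$. For each integer $t\ge1$, fix a set $\mathcal T_t$ of at most $2^t$ step functions of depth $t$ for which

$$e_t=\sup_{\psi\in\mathcal M}\min_{\phi\in\mathcal T_t}\|\psi-\phi\|$$

is within $2^{-t}$ of its infimum over all such sets. For a dyadic cube $Q=z+[0,\ell)^d$ of any size, put $\phi_Q(x)=\ell^{-d}\phi((x-z)/\ell)$. If $\phi\in\mathcal T_t$, we call $\phi_Q$ an *atom of cost* $t$. Let $\mathcal G_k$ be the set of rational linear combinations of atoms whose costs add up to at most $k$.

Given $N$ observations with empirical measure $\mu_N$, let $\mathcal S_k=\{\operatorname{sign}(g-g'):g,g'\in\mathcal G_k\}$, let $p_k=C_1\sqrt{k/N}$, and set

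$$\Delta(g)=\sup_{j\ge1}\ \sup_{s\in\mathcal S_j}\left(\left|\int sg-\int s\,d\mu_N\right|-p_j\right)_+.$$

The pilot estimate $g_N$ minimizes $\Delta(g)+2p_k$, to within $1/N$, over $k\ge1$ and $g\in\mathcal G_k$. Finally, take $N=n$ and let $H$ minimize $\|f_{n,H}-g_n\|$, to within $1/n$, over vectors of positive rationals. All choices are made from countable sets, so they can be made measurably.

THEOREM 1. *Let $a>q$. If $K$ is smooth, $a=1$ is allowed as well. Then for all $n$ and $f$,*

$$\mathbf E\int|f_{n,H}-f|\le C\,R_n(f)^{2/(2+a)}.$$

*Moreover, for all $N\ge n$,*

$$\mathbf E\int|g_N-f|\le C\,R_n(f)+C\left(\frac nNR_n(f)^2\right)^{1/(2+a)}.\tag{2}$$

The method does not depend on $a$, so it attains every exponent below $\gamma_K$. It cannot be improved, even by estimates that are not of kernel form.

THEOREM 2. *For every sequence of density estimates $f_n$ there is a bounded density $f$ with compact support such that*

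$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_n-f|}{R_n(f)^\gamma}=\infty\qquad\text{for all }\gamma>\gamma_K.$$

Here are the exponents of the usual kernels.

| Kernel | $\gamma_K$ | Smooth |
|---|---|---|
| Normal, any $d$ | $2/3$ | yes |
| Product of Epanechnikov kernels, any $d$ | $2/3$ | yes |
| Uniform on a cube, any $d$ | $2/3$ | no |
| Uniform on a ball, any $d$ | $(d+1)/(2d+1)$ | no |
| Spherical Epanechnikov, $d\le2$ | $2/3$ | yes |
| Spherical Epanechnikov, $d\ge3$ | $(d+3)/(2d+3)$ | no |

The first three lines follow from the explicit transforms. For the others, the transform of $(1-|x|^2)_+^s$ is a multiple of $J_{d/2+s}(2\pi|\xi|)/|\xi|^{d/2+s}$, so $G$ has exact order $|\xi|^{-s-(d+1)/2}$ at infinity. For kernels that are not smooth we make no claim at the endpoint $\gamma=\gamma_K$. We also make no claim of computational efficiency.

The statistical part of Theorem 1 rests on two lemmas, which are proved in the Appendix. The first is a penalized version of the minimum distance bound of Yatracos (1985). For related rules, see Biau and Devroye (2005) and Goldenshluger and Lepski (2011).

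LEMMA 1. *Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be any countable classes of integrable functions such that the sets $\{g>g'\}$, $g,g'\in\mathcal G_k$, form a class of VC dimension at most $Ck$. If $C_1$ is large enough, then for all $N$ and $f$,*

$$\mathbf E\|g_N-f\|\le\inf_k\left(3\inf_{g\in\mathcal G_k}\|g-f\|+C\sqrt{k/N}\right).$$

LEMMA 2. *The classes $\mathcal G_k$ built from atoms satisfy the condition of Lemma 1.*

## 3. Variable kernel estimates: the complexity of a bandwidth function.

In this section $f$, $n$ and the function $h$ are fixed. Put

$$\kappa_y=K_{h(y)}(\cdot-y),\qquad\bar f=\mathbf Ef_{n,h},\qquad\epsilon=\mathbf E\|f_{n,h}-f\|,\qquad S_m=\sum_{i=1}^m(\kappa_{X_i}-\bar f).$$

By Jensen's inequality $\|\bar f-f\|\le\epsilon$, and hence $\mathbf E\|S_n\|\le2n\epsilon$.

For i.i.d. zero mean random variables, $\mathbf E|Y_1+\dots+Y_k|$ is nondecreasing in $k$ and is at least $\sqrt{k/8}\,\mathbf E|Y_1|$ (Devroye and Györfi, 1985, page 137). As in Devroye, Lugosi and Udina (1998, Lemma 14), we apply this to $\lfloor n/m\rfloor\ge n/(2m)$ blocks of length $m$ and integrate over $x$. This gives

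$$\mathbf E\|S_m\|\le4\sqrt{m/n}\ \mathbf E\|S_n\|\le8\epsilon\sqrt{mn},\qquad1\le m\le n.\tag{3}$$

LEMMA 3. *We have $\epsilon\ge c/\sqrt n$. Thus $R_n(f)\ge c/\sqrt n$ for all $f$.*

PROOF. Choose $\rho>0$ with $\int_{|x|<\rho}|K|\le1/4$, and let

$$b=\inf\{\|K_t(\cdot-y)-K\|:t>0,\ |y|\ge\rho\}.$$

The norm is continuous in $(\log t,y)$ and tends to $2\|K\|$ at infinity. It does not vanish when $y\neq0$, for otherwise it would vanish for all iterates of the map $x\mapsto y+tx$, whose parameters tend to infinity. Hence $b>0$.

Let $s=\mathbf E\|S_1\|$ and choose $y_0$ with $\|\kappa_{y_0}-\bar f\|\le s$. Let $B$ be the open ball of radius $\rho h(y_0)$ about $y_0$. Since $\mathbf E\|\kappa_{X_1}-\kappa_{y_0}\|\le2s$, Markov's inequality gives $\int_Bf\ge1-2s/b$. On the other hand, $\int_B\bar f\le1/4+s$. Therefore $\epsilon\ge3/4-s-2s/b$. As $s\le8\epsilon\sqrt n$ by (3), the lemma follows. $\square$

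Let $Q(y)$ be the dyadic cube that contains $y$ and whose side $\ell$ satisfies $\ell\le h(y)<2\ell$. Put $w_Q=\mathbf P\{Q(X_1)=Q\}$. Conditioning on $Q(X_1)$ yields

$$\bar f=\sum_Qw_Q\,(\psi^Q)_Q,\qquad\psi^Q\in\mathcal M.\tag{4}$$

The next lemma says that the weights must concentrate on few cubes, however irregular $h$ is. The device of counting cubes by integrating a maximum comes from nonlinear wavelet approximation (Temlyakov, 1998).

LEMMA 4. *For all $u\ge1/n$,*

$$\sum_Q\min(w_Q,u)\le C\epsilon\sqrt{nu}.$$

PROOF. For $u>1$ this is Lemma 3. Otherwise let $m=\lfloor1/u\rfloor$, so that $1\le m\le n$. Fix a bounded set $E$ of positive measure on which $|K|\ge c$. Let $J$ be the number of distinct cubes among $Q(X_1),\dots,Q(X_m)$. Keep one observation for each of these cubes, and call the retained points $y_1,\dots,y_J$.

Fix $x$. If $x\in y_j+h(y_j)E$ and $Q(y_j)$ has side $\ell$, then $Q(y_j)$ is within distance $C\ell$ of $x$. So for each $\ell$ there are at most $C$ such indices $j$. Summing a geometric series from the smallest side that occurs, we get

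$$\sum_{j=1}^Jh(y_j)^{-d}I_{y_j+h(y_j)E}(x)\le C\max_{i\le m}|\kappa_{X_i}(x)|.$$

The left side integrates to $J|E|$. For independent zero mean variables, symmetrization gives $\mathbf E\max_i|Y_i|\le2\mathbf E|\sum_iY_i|$. Thus, by (3) and Lemma 3,

$$\mathbf EJ\le C\left(\|\bar f\|+2\mathbf E\|S_m\|\right)\le C\epsilon\sqrt{mn}.$$

Also,

$$\mathbf EJ=\sum_Q\left(1-(1-w_Q)^m\right)\ge\frac m2\sum_Q\min(w_Q,1/m).$$

It remains to use $u\le1/m\le2u$. $\square$

LEMMA 5. *Assume that $e_t\le Ct^{-1/s}$ for some positive $s\ne1$, and put $a=\max(s,1)$. If $\epsilon\le\delta\le1$, there are $k\le Cn\epsilon^2\delta^{-a}$ and $g\in\mathcal G_k$ with $\|g-f\|\le C\delta$.*

PROOF. Put

$$W=\epsilon\sqrt n,\qquad b=\frac s{1+s},\qquad\theta=\frac{\delta^{1+a}}{W^2},\qquad\theta'=\max(\theta,1/n).$$

In (4), discard the cubes with $w_Q<\theta'$. By Lemma 4 their total weight is at most

$$CW\sqrt{\theta'}=C\max(\delta^{(1+a)/2},\epsilon)\le C\delta.$$

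For each remaining cube, replace $\psi^Q$ by its best approximation in $\mathcal T_t$ with $t=\lceil(w_Q/\theta)^b\rceil$. Let

$$T=\sum_{w_Q\ge\theta'}(w_Q/\theta)^b.$$

The total cost is at most $2T$. Since $1-b/s=b$, the error of the replacement is at most

$$C\sum_{w_Q\ge\theta'}w_Q(w_Q/\theta)^{-b/s}=C\theta T.$$

It therefore suffices to show that $T\le CW^2\delta^{-a}$, for then $\theta T\le C\delta$. The coefficients can afterwards be perturbed to rationals, and $k=1$ is always allowed because $W\ge c$.

For $u\ge1/n$, Lemma 4 and $\sum w_Q=1$ show that at most $\min(CW/\sqrt u,1/u)$ cubes have $w_Q\ge u$. Hence

$$T\le C\theta^{-b}\sum_{u\in\{\theta',2\theta',4\theta',\dots\}}u^b\min(W/\sqrt u,\,1/u).$$

If $s<1$, then $b<1/2$ and $\theta'=\theta$. Using the first entry of the minimum gives $T\le CW/\sqrt\theta=CW^2/\delta$. If $s>1$, then $1/2<b<1$, and the terms decrease geometrically on both sides of $u=W^{-2}$. This gives $T\le C\theta^{-b}W^{2-2b}=CW^2\delta^{-a}$. $\square$

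## 4. Variable kernel estimates: the complexity of the kernel.

We now bound $e_t$. The proof projects onto a subspace and applies Maurey's sampling argument (Pisier, 1981) to the remainder, as is customary for convex hulls (see Carl, 1997). The subspace comes from an eigenvalue count in the manner of Landau (1967).

LEMMA 6. *If $0<p\le2$ and $\int G^p<\infty$, then $e_t\le Ct^{-1/s}$ for every $s>p$.*

PROOF. Partition $\mathbb R^d\setminus\{0\}$ into the radial segments $\{\rho\omega:2^j\le\rho<2^{j+1}\}$, $|\omega|=1$, $j\in\mathbb Z$. Let $\bar G(\xi)^2$ be the average of $|\hat K|^2$, with respect to $\rho^{d-1}d\rho$, over the segment through $\xi$. Then $\bar G(\xi)\le C(G(\xi)+G(\xi/2))$, so $\int\bar G^p<\infty$.

For small $r>0$, put $\Omega_0=\{\bar G>r\}$ and $\Omega=\Omega_0\cup\frac12\Omega_0$. The set $\Omega$ is symmetric, and $|\Omega|\le Cr^{-p}$. If $h\in[1,2]$ and $h\xi\in\Omega_0$, then $\xi\in\Omega$. Therefore

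$$\int_{\Omega^c}|\hat K(h\xi)|^2d\xi\le\int_{\Omega_0^c}|\hat K|^2=\int_{\bar G\le r}\bar G^2\le Cr^{2-p}.\tag{5}$$

Let $\kappa$ stand for any of the functions $K_h(\cdot-y)$ that generate $\mathcal M$. Take $B=[-L,L]^d$ with $L=C\log(1/r)$, so that $\kappa I_{B^c}$ has $L_1$ and $L_2$ norms at most $r$. Consider the operator $T$ on $L_2(B)$ with $\langle T\phi,\phi\rangle=\int_\Omega|\hat\phi|^2$. Its eigenvalues lie in $[0,1]$, and its trace is $|B||\Omega|$. Let $P$ project onto the eigenfunctions with eigenvalue at least $1/2$. The rank of $P$ is at most $2|B||\Omega|\le CL^dr^{-p}$, and

$$\|\phi-P\phi\|_2^2\le2\langle\phi-T\phi,\phi\rangle=2\int_{\Omega^c}|\hat\phi|^2.$$

By (5), this is at most $Cr^{2-p}$ for $\phi=\kappa I_B$.

Given $\psi\in\mathcal M$, draw $\kappa_1,\dots,\kappa_m$ independently from its mixing distribution, where $m=\lceil r^{-p}\rceil$. Let $\phi=(\psi-m^{-1}\sum\kappa_i)I_B$. Then

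$$\mathbf E\|\phi-P\phi\|_2^2\le Cr^{2-p}/m\le Cr^2.$$

So $\psi$ is within $CrL^{d/2}$ in $L_1$ of an average of $m$ generators plus an element of the range of $P$ with $L_2$ norm at most $C$. By (1), the generators have an $r$-net in $L_1$ with at most $r^{-C}$ elements. The ball in the range of $P$ has an $r$-net in $L_2$ with at most $(C/r)^{\operatorname{rank}P}$ elements. Thus $\mathcal M$ has an $L_1$ net of radius $CrL^{d/2}$ and cardinality at most $\exp(Cr^{-p}L^{d+1})$. After doubling the radius, we may take the net inside $\mathcal M$.

Choose $r=t^{-1/s'}$ with $p<s'<s$. For large $t$, the net has at most $2^t$ elements and radius at most $t^{-1/s}$. By (1) and the tail bound on $K$, each element is within $C2^{-\alpha t}$ of a step function of depth $t$. $\square$

PROOF OF THEOREM 1. By Lemma 6, the hypothesis of Lemma 5 holds with $s=a$ if $a>q$, and with some $s<1$ if $K$ is smooth. Fix any bandwidth function $h$, and let $\epsilon$ be its expected error with $n$ observations. If $\epsilon\le\delta\le1$, Lemmas 1, 2 and 5 give

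$$\mathbf E\|g_N-f\|\le C\delta+C\sqrt{n\epsilon^2\delta^{-a}/N}.$$

With $\delta=\max(\epsilon,(n\epsilon^2/N)^{1/(2+a)})$, the right side is at most $C\delta$. If $\epsilon>1$, the same bound follows from Lemma 1 with $g=0$. Taking the infimum over $h$ proves (2).

The bandwidths $h(X_1),\dots,h(X_n)$ can be approximated by rationals. So the definition of $H$ gives $\|f_{n,H}-g_n\|\le\|f_{n,h}-g_n\|+1/n$, and

$$\mathbf E\|f_{n,H}-f\|\le R_n(f)+2\mathbf E\|g_n-f\|+1/n.$$

Now use (2) with $N=n$, together with $c/\sqrt n\le R_n(f)\le1+\|K\|$. $\square$

## 5. Lower bounds: writing the density into the bandwidths.

Here is the idea behind the exponent $2/3$. Cut the unit cube into $D$ cells, and raise the density by about $\delta$ on a random half of them. These cells cannot be identified when $n\delta^2$ is small compared to $D$. One who knows them, however, can give a small bandwidth to a fraction $\delta$ of the observations in those cells and a large bandwidth to all other observations. This reproduces the pattern. Only that fraction contributes substantial noise, so the error is about $\sqrt{\delta D/n}\approx\delta^{3/2}$. A rough kernel can in addition reproduce details finer than its bandwidth, and this lowers the exponent.

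With a view to Section 6, we allow matrix bandwidths, $K_A(x)=K(A^{-1}x)/\det A$. Let $U=[0,1]^d$. Let $\nu$ be a probability distribution on symmetric positive definite matrices $A$ with $\det A\ge1$ and operator norm at most $\lambda$, where $\lambda\ge1$. If these matrices are not multiples of the identity, then $R_n$ in Lemmas 7 and 10 is to be read as the benchmark $R_n^{\rm ell}$, in which $h$ takes values in the symmetric positive definite matrices.

LEMMA 7. *Let $0<\eta\le1/\lambda$. Let $u_A(y)$ be jointly measurable with $|u_A|\le b(A)$, where $p=\int b\,d\nu\le1/4$. Put*

$$v=\int K_{\eta A}*(u_AI_U)\,\nu(dA).$$

*If $f$ is a density supported on $U$ with $f\ge1/2$ on $U$, then*

$$R_n(f)\le C\left(\|f-I_U-v\|+(\eta\lambda)^{\alpha/2}+\sqrt{\frac{p+\eta^{d/2}}{n\eta^d}}\right).$$

PROOF. We may use randomized bandwidths $h(X_i,Z_i)$ with independent uniform seeds $Z_i$. This is a simple case of purification (Dvoretzky, Wald and Wolfowitz, 1951). Indeed, attach one independent seed to each cell of a fine grid. For fixed seeds this defines an ordinary bandwidth function. When the observations fall in distinct cells, the resulting estimate has the same conditional law as the randomized one. That event has probability tending to one as the mesh tends to zero, and errors are bounded by $1+\|K\|$. So $R_n(f)$ is at most the expected error of any randomized rule.

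Let $s_A=(b(A)+u_A)I_U\ge0$ and $s=\int s_A\,\nu(dA)$. Then $s\le2pI_U\le f$. An observation at $y$ receives the bandwidth $\eta A$ with probability $s_A(y)\nu(dA)/f(y)$, and the bandwidth $h_0=\sqrt{\eta\lambda}$ otherwise. The mean of the estimate is

$$\bar f=w+K_{h_0}*(f-s),\qquad\text{where }w=\int K_{\eta A}*s_A\,\nu(dA).$$

By (1), $\|K_{h_0}*K_{\eta A}-K_{h_0}\|\le C(\eta\lambda/h_0)^\alpha=Ch_0^\alpha$. Hence $\|K_{h_0}*(w-s)\|\le Ch_0^\alpha$, and

$$\|\bar f-f\|\le\|K_{h_0}*(f-w)-(f-w)\|+Ch_0^\alpha.$$

Next, $\|K_{\eta A}*I_U-I_U\|\le C\eta\lambda$. So $f-w$ is within $\|f-I_U-v\|+C\eta\lambda$ of $(1-p)I_U$. Since $\|K_{h_0}*I_U-I_U\|\le Ch_0$, the bias is bounded by the first two terms of the lemma.

Let $\kappa$ be the random kernel placed at $X_1$. By the Cauchy–Schwarz inequality, the expected $L_1$ distance of the estimate from $\bar f$ is at most

$$\frac C{\sqrt n}\left(\mathbf E\int(1+|x|)^{d+1}\kappa(x)^2dx\right)^{1/2}\le\frac C{\sqrt n}\left(p\eta^{-d}+h_0^{-d}\right)^{1/2}.$$

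Finally, $h_0^{-d}\le\eta^{-d/2}$. $\square$

Put $c_0=1/(2\|K\|)$, and let $\tau$ be uniform on $\{-1,1\}^D$. A family of densities $f_\tau$, supported on $U$ and bounded by $3/2$, is called *$(N,\delta)$-hard* if every estimate $f_N$ based on $N$ observations from $f_\tau$, randomized or not, satisfies

$$\mathbf E\min(\|f_N-f_\tau\|,2\delta)\ge c_0\delta/8.$$

The expectation includes $\tau$. The following variant of the lemma of Assouad (1983) does not require disjoint supports.

LEMMA 8. *For $x\in\mathbb R^D$ let $v_x=\sum_jx_jb_j$, where $b_1,\dots,b_D$ are functions. With all norms taken over $U$, assume that*

$$\|v_x\|_2\le\frac{\delta|x|}{\sqrt D},\qquad\mathbf E\|v_\tau\|\ge c_0\delta,\qquad\|f_\tau-1\|_2\le\delta,\qquad\mathbf E\|f_\tau-1-v_\tau\|\le\frac{c_0\delta}4,$$

*where the $f_\tau$ are densities on $U$ bounded by $3/2$. If $D\ge32N\delta^2/c_0^2$, the family is $(N,\delta)$-hard.*

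PROOF. Given the data, let $\tau'$ be an independent draw from the posterior distribution of $\tau$, and let $\bar\tau$ be the posterior mean. The family has $L_1$ diameter at most $2\delta$. By the triangle and Jensen inequalities,

$$2\,\mathbf E\min(\|f_N-f_\tau\|,2\delta)\ge\mathbf E\|f_\tau-f_{\tau'}\|\ge\mathbf E\|v_\tau-v_{\bar\tau}\|-\frac{c_0\delta}2\ge\frac{c_0\delta}2-\delta\sqrt{\frac{\mathbf E|\bar\tau|^2}D}.$$

Write $\mathcal I$ for mutual information. By Pinsker's inequality and the independence of the $\tau_j$,

$$\mathbf E|\bar\tau|^2\le2\sum_j\mathcal I(\tau_j;\text{data})\le2\,\mathcal I(\tau;\text{data})\le2N\,\mathbf E\int_Uf_\tau\log f_\tau\le2N\delta^2.$$

The last term of the previous display is therefore at most $c_0\delta/4$. $\square$

LEMMA 9. *If $\epsilon\le c$, $n\ge\epsilon^{-C}$ and $n\le N\le n/\epsilon$, there is an $(N,\delta)$-hard family with $\delta=c(\epsilon^2n/N)^{1/3}$, all of whose members satisfy $R_n(f_\tau)\le\epsilon$.*

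PROOF. Write $\delta=c_2(\epsilon^2n/N)^{1/3}$, with $c_2$ to be chosen. Let $\psi$ be $1$ on one half of $U$, $-1$ on the other half, and $0$ elsewhere. Fix $\theta\in(0,1]$ with $\|K_\theta*\psi-\psi\|\le1/2$. Let $k$ be the least integer with $D=k^d\ge32N\delta^2/c_0^2$. Split $U$ into cubes $z_j+U/k$, and put

$$\psi_j(x)=\psi(k(x-z_j)),\qquad\eta=\theta/k,\qquad p=\delta/\|K\|,\qquad b_j=p\,K_\eta*\psi_j.$$

Young's inequality gives $\|v_x\|_2\le\delta|x|/\sqrt D$ and $|v_\tau|\le\delta$. On the $j$-th cube use $\mathbf E|v_\tau|\ge|b_j|$. This yields $\mathbf E\int_U|v_\tau|\ge p/2=c_0\delta$. Define

$$f_\tau=\left(1+v_\tau-\int_Uv_\tau\right)I_U.$$

For $\delta\le1/4$ this is a density with values in $[1/2,3/2]$ on $U$, and $\|f_\tau-I_U\|_2\le\delta$. As $\int v_\tau=0$ and $\int_{U^c}|v_\tau|\le C\eta\delta$, we have $\|f_\tau-I_U-v_\tau\|\le C\eta\delta$.

Note that $\delta\ge c_2\epsilon$ and $N\delta^2\ge c_2^2n\epsilon^{4/3}$. So, for small $\epsilon$ and $n\ge\epsilon^{-C}$, we have $\eta^{\alpha/2}\le\epsilon^2$, $\eta^{d/2}\le\delta$ and $\eta^{-d}\le CN\delta^2$. The family is hard by Lemma 8. Apply Lemma 7 with $A$ the identity and $u_A=p\sum\tau_j\psi_j$. It gives

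$$R_n(f_\tau)\le C\epsilon^2+C\sqrt{\delta^3N/n}=C\epsilon^2+Cc_2^{3/2}\epsilon,$$

with $C$ independent of $c_2$. Choose $c_2$, and then $\epsilon$, small enough. $\square$

The second construction uses the high frequencies of $K$. Let

$$G_\nu(\xi)=\left(\int|\hat K(A\xi)|^2\,\nu(dA)\right)^{1/2}.$$

LEMMA 10. *Let $0<a\le2$, $r\le c$ and $\lambda\le1/r$, and assume that $|\{G_\nu>2r\}|\ge r^{-a}$. For every $n\ge r^{-C}$ there is an $(n,\delta)$-hard family with $\delta=r/(4\log(1/r))$, all of whose members satisfy $R_n(f_\tau)\le r^{1+a/2}$. The constants do not depend on $\nu$.*

PROOF. Put $L=\log(1/r)$. Let $D$ be the least even integer with $D\ge32n\delta^2/c_0^2$, and define $\eta$ by $r^{-a}\eta^{-d}=D+1$. By taking the exponent in $n\ge r^{-C}$ large, we can make $\eta$ smaller than any prescribed power of $r$.

The function $G_\nu$ is even, and Lipschitz with constant $C\lambda$. So every cube $\eta z+[0,\eta)^d$, $z\in\mathbb Z^d$, that meets $\{G_\nu>2r\}$ has $G_\nu(\eta z)>r$. There are at least $D+1$ such cubes. Hence we can choose a set $Z$ of $D/2$ nonzero integer vectors, no two of them opposite, with $G_\nu(\eta z)>r$. Let $b_1,\dots,b_D$ be the periodic functions

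$$\delta\sqrt{2/D}\,\cos(2\pi z\cdot x),\qquad\delta\sqrt{2/D}\,\sin(2\pi z\cdot x),\qquad z\in Z.$$

Over $U$ we have $\|v_x\|_2=\delta|x|/\sqrt D$. Since $\sum b_j^2=\delta^2$, Khintchine's inequality gives $\mathbf E|v_\tau|\ge\delta/\sqrt3\ge c_0\delta$ at every point.

Let $u_A$ be the real trigonometric polynomial obtained from $v_\tau$ by the Fourier multiplier

$$m_A(z)=\overline{\hat K(\eta Az)}\,/\,G_\nu(\eta z)^2.$$

Then

$$\int K_{\eta A}*u_A\,\nu(dA)=v_\tau.\tag{6}$$

At each point, $u_A$ is a Rademacher sum with variance $\sigma_A^2=(2\delta^2/D)\sum_{z\in Z}|m_A(z)|^2$, and $\int\sigma_A^2\,d\nu\le\delta^2/r^2$. Set $b(A)=L\sigma_A$, so that $\int b\,d\nu\le L\delta/r=1/4$.

Let $\tilde u_A$ be $u_A$ clipped to $[-b(A),b(A)]$, and let $v'_\tau$ be $v_\tau$ clipped to $[-1/4,1/4]$. By Hoeffding's inequality, at every point,

$$\mathbf E|u_A-\tilde u_A|\le2\sigma_Ae^{-L^2/2},\qquad\mathbf E|v_\tau-v'_\tau|\le2\delta e^{-L^2/2}.$$

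Define

$$f_\tau=\left(1+v'_\tau-\int_Uv'_\tau\right)I_U,\qquad\tilde v_\tau=\int K_{\eta A}*(\tilde u_AI_U)\,\nu(dA).$$

The density $f_\tau$ has values in $[1/2,3/2]$ on $U$, and $\|f_\tau-I_U\|_2\le\delta$. Moving $I_U$ outside the convolution changes $\tilde v_\tau$ by at most $C\eta\lambda$ in $L_1$. Convolution with $K_{\eta A}$ has norm at most $\|K\|$ on periodic functions with the norm of $L_1(U)$. So (6) shows that, for small $r$,

$$\mathbf E\|\tilde v_\tau-v_\tau I_U\|\le r^6,\qquad\mathbf E\|f_\tau-(1+v_\tau)I_U\|\le r^6.$$

Thus $\|f_\tau-I_U-\tilde v_\tau\|\le r^3$, except on a set of $\tau$ of probability at most $2r^3$. On that set, redefine $f_\tau=I_U$ and $\tilde u_A=0$. After this change,

$$\mathbf E\|f_\tau-(1+v_\tau)I_U\|\le r^6+2r^3\delta\le c_0\delta/4,$$

so the family is hard by Lemma 8. For every $\tau$, Lemma 7 applied to $\tilde u_A$ gives

$$R_n(f_\tau)\le C\left(r^3+(n\eta^d)^{-1/2}\right)\le C\left(r^3+\delta r^{a/2}\right)\le r^{1+a/2}.\qquad\square$$

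PROOF OF THEOREM 2. We first claim that for each $j\ge1$ there are arbitrarily small $\epsilon$, and $\delta\ge\epsilon^{\gamma_K+1/j}$, such that for all large $n$ some $(n,\delta)$-hard family has $R_n\le\epsilon$ throughout.

If $q=1$, this is Lemma 9 with $N=n$. If $q>1$, take $1<a<q$. There are arbitrarily small $r$ with $|\{G>2r\}|\ge r^{-a}$, since otherwise the bounded function $G$ would lie in $L_p$ for all $p>a$. Apply Lemma 10, with $\nu$ the law of $t$ times the identity and $t$ uniform on $[1,2]$. With $\epsilon=r^{1+a/2}$ we obtain $\delta=\epsilon^{2/(2+a)+o(1)}$. Taking $a$ close to $q$ proves the claim.

Put $p_1=1/4$. Given $p_j$, choose a pair $(\epsilon_j,\delta_j)$ as in the claim with $\epsilon_j\le p_j^{j+1}$, and put $p_{j+1}=\epsilon_j$. Choose $n_j>n_{j-1}$ large enough for the $j$-th hard family to exist. Require also that $R_{n_j}\le\epsilon_j/j$ for the uniform density and for every member of the earlier, finite, families. This is possible because the ordinary kernel estimate is consistent.

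Let $p_0=1-\sum_{j\ge1}p_j$, and take disjoint cubes $U_0,U_1,\dots$ with $|U_j|=p_j$ inside a bounded set. Draw independently a uniformly indexed member of each family, and let $f^{(j)}$ be the $j$-th one, rescaled to a density on $U_j$. Let $f^{(0)}$ be uniform on $U_0$. Then $f=\sum_jp_jf^{(j)}$ is a compactly supported density bounded by $3/2$.

Let $n=n_j$. On each $U_i$ with $i\le j$, use a bandwidth function whose expected error for $f^{(i)}$ is at most $2R_n(f^{(i)})$. Suppose that $M\le n$ observations fall in $U_i$. In the notation of Section 3 for $f^{(i)}$, this component contributes to the error the function

$$\frac{S_M}n+\left(\frac Mn-p_i\right)\bar f+p_i(\bar f-f^{(i)}).$$

Since $\mathbf E\|S_M\|\le\mathbf E\|S_n\|$, its expected norm is at most $CR_n(f^{(i)})+C/\sqrt n$. By Lemma 3, this is at most $CR_n(f^{(i)})$. The components with $i>j$ contribute at most $C\sum_{i>j}p_i\le C\epsilon_j$. Hence $R_{n_j}(f)\le C\epsilon_j$ for every realization of $f$.

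If the other components are given, a sample of size $n_j$ from $f$ can be simulated from one of the same size from $f^{(j)}$. The restriction of $f_{n_j}/p_j$ to $U_j$ is then an estimate of $f^{(j)}$. By hardness and concavity, the variables

$$Y_j=\min\left(\frac{\mathbf E\{\|f_{n_j}-f\|\mid f\}}{p_j\delta_j},\,2\right)$$

satisfy $\mathbf EY_j\ge c_0/8$. They are bounded, so by Fatou's lemma some realization of $f$ has $\limsup Y_j>0$. As $p_j\delta_j\ge\epsilon_j^{\gamma_K+2/j}$ and $R_{n_j}(f)\le C\epsilon_j$, this density proves the theorem. $\square$

## 6. Variable kernel estimates: ellipsoidal kernels.

Devroye, Lugosi and Udina (1998, Section 8) showed that selecting one ellipsoid for the whole sample is asymptotically no harder than selecting one bandwidth. This is no longer so when each observation has its own. Let $d\ge2$, let $K$ be uniform on the unit ball, and let $R_n^{\rm ell}(f)$ be the benchmark over all measurable functions $h$ with values in the symmetric positive definite matrices.

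THEOREM 3. *There are data-based matrices $H_1,\dots,H_n$ such that for all $n\ge3$ and $f$,*

$$\mathbf E\int|f_{n,H}-f|\le C(\log n)^{1/4}\sqrt{R_n^{\rm ell}(f)}+C\sqrt{\frac{\log n}n}.$$

*If $\gamma>1/2$ and $s\ge0$, no estimate has expected error at most a constant times $(\log n)^s\left(R_n^{\rm ell}(f)^\gamma+n^{-1/2}\right)$ for all $n\ge3$ and $f$.*

PROOF. Now let $\mathcal G_k$ consist of the rational combinations of $m$ indicators of ellipsoids with rational parameters, where $m\log(2m)\le k$. Ellipsoids form a VC class, so $2m$ of them have at most $(M+1)^{Cm}$ joint traces on $M$ points. Each choice spans a space of dimension at most $2m$, which yields at most $(M+1)^{2m}$ positivity sets. The VC dimension is thus at most $Cm\log(2m)\le Ck$, and Lemma 1 applies.

Fix $h$ with expected error $\epsilon$. We may assume $\epsilon\le1$. Inequality (3) uses only additivity, so $\mathbf E\|f_{m,h}-f\|\le9\epsilon\sqrt{n/m}$ for $m\le n$. Some realization of $f_{m,h}$ does at least this well, and it is a combination of $m$ indicators of ellipsoids. Therefore

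$$\mathbf E\|g_n-f\|\le C\epsilon\sqrt{n/m}+C\sqrt{m\log n/n}.$$

Take $m=\lceil n\epsilon/\sqrt{\log n}\rceil$, and pass from $g_n$ to $H$ as in the proof of Theorem 1.

For the second part, pick $\rho$ such that $|\hat K(\xi)|\ge1/2$ for $|\xi|\le\rho$. Let $A$ have eigenvalues $1/\lambda$ and $\lambda$ along a uniformly rotated orthonormal pair in the plane of the first two coordinates, and let it be the identity on the other coordinates. Let $\nu$ be its law. Split $\xi=(\xi',\xi'')$ accordingly, and assume that $|\xi'|\le\rho\lambda/2$ and $|\xi''|\le\rho/2$.

With probability at least $2/(\pi\lambda^2)$, the component of $\xi'$ along the second eigenvector is at most $\rho/(2\lambda)$ in absolute value, and then $|A\xi|\le\rho$. Hence $G_\nu>1/(3\lambda)$ on a set of measure at least $c\lambda^2$.

Choose $a<2$ with $\gamma(1+a/2)>1$, and let $\lambda=1/(6r)$. For small $r$, Lemma 10 applies with $n=\lceil r^{-C}\rceil$, where we may take $C\ge4$. Every estimate then has expected error at least $cr/\log(1/r)$ at some density with $R_n^{\rm ell}\le r^{1+a/2}$. As $r\to0$, this contradicts the proposed bound. $\square$

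## 7. Uniform bounds over classes of densities.

The price of tuning may also be measured in observations. Let

$$\mathcal F_{n,\epsilon}=\{f:R_n(f)\le\epsilon\}$$

be the class of densities for which the best variable kernel estimates reach error $\epsilon$ with $n$ observations. For smooth kernels, its minimax risk is determined up to constants.

THEOREM 4. *Let $K$ be smooth. If $\epsilon\le c$, $n\ge\epsilon^{-C}$ and $n\le N\le n/\epsilon$, then*

$$c\left(\frac{\epsilon^2n}N\right)^{1/3}\le\inf_{f_N}\sup_{f\in\mathcal F_{n,\epsilon}}\mathbf E\int|f_N-f|\le C\left(\frac{\epsilon^2n}N\right)^{1/3}.$$

*The upper bound is attained by $g_N$, which uses neither $n$ nor $\epsilon$.*

PROOF. The upper bound is (2) with $a=1$, since $\epsilon\le(\epsilon^2n/N)^{1/3}$ in this range. The lower bound is Lemma 9. $\square$

Thus an error of order $\epsilon$ on $\mathcal F_{n,\epsilon}$ requires of the order of $n/\epsilon$ observations, and that many suffice. The factor $1/\epsilon$ depends only on the accuracy sought. It does not grow with $n$, the number of bandwidths being tuned.

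## 8. Appendix: Proofs of Lemmas 1 and 2.

PROOF OF LEMMA 1. Let $D_k=\sup_{s\in\mathcal S_k}|\int sf-\int s\,d\mu_N|$. For a class of sets of VC dimension $V$, the expected uniform deviation of the empirical measure is at most $C\sqrt{V/N}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Each $s\in\mathcal S_k$ is a difference of two indicators from a class of dimension at most $Ck$. So $\mathbf ED_k\le(C_1-1)\sqrt{k/N}$ if $C_1$ is large enough.

Put $Z=\sup_k(D_k-p_k)_+$. By the bounded difference inequality,

$$\mathbf P\{Z>u\}\le\sum_ke^{-k/2}e^{-Nu^2/2},$$

and so $\mathbf EZ\le C/\sqrt N$.

Let $k'$ be the selected index, and let $g\in\mathcal G_k$. Since $\operatorname{sign}(g_N-g)$ belongs to $\mathcal S_{\max(k,k')}$,

$$\|g_N-g\|\le(\Delta(g_N)+2p_{k'})+(\Delta(g)+2p_k)\le2\Delta(g)+4p_k+1/N.$$

Also $\Delta(g)\le\|g-f\|+Z$. Hence

$$\|g_N-f\|\le3\|g-f\|+4p_k+2Z+1/N,$$

and we take expectations. $\square$

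PROOF OF LEMMA 2. Let $\phi_Q$ be an atom of cost $t$, where $Q$ has side $\ell$. It vanishes outside at most $3^d$ dyadic cubes $R$ of side $2^t\ell$. Call each function $\phi_QI_R$ a *piece of cost $t$ on $R$*. A piece is constant on the dyadic cubes $2t$ generations below $R$. Counting the choices of $\phi$ and $Q$, a given $R$ carries at most $2^t(3\cdot2^t)^d$ pieces of cost $t$.

Fix a set $Y$ of $M$ points. The nonempty traces of dyadic cubes on $Y$ are nested or disjoint, so there are at most $2M$ of them. Call a dyadic cube *branching* if at least two of its children meet $Y$. There are at most $M$ branching cubes.

Consider a piece of cost $t$ on $R$. If $R\cap Y$ lies in one cube $2t$ generations below $R$, then on $Y$ the piece is a multiple of the indicator of $R\cap Y$. Otherwise, the smallest dyadic cube containing $R\cap Y$ is branching and lies fewer than $2t$ generations below $R$. This leaves at most $2tM$ choices of $R$. So there are a constant $C_2\ge1$, depending only on $d$, and sets $\mathcal V_t\subset\mathbb R^Y$ with at most $MC_2^t$ elements, such that every piece of cost $t$ restricts to a multiple of an element of $\mathcal V_t$.

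A difference of two members of $\mathcal G_k$ is a combination of pieces of total cost at most $m=2\cdot3^dk$. Assume that $M\ge m$, and put $z=m/(2C_2M)$. The number of ways to select elements of the sets $\mathcal V_t$ with total cost at most $m$ is at most

$$z^{-m}\prod_{t\ge1}(1+z^t)^{MC_2^t}\le z^{-m}\exp\left(M\sum_{t\ge1}(C_2z)^t\right)\le\left(\frac{2eC_2M}m\right)^m.$$

Each selection spans a space of dimension at most $m$. Its positivity sets have VC dimension at most $m$, so by Sauer's lemma there are at most $(eM/m)^m$ of them. The shatter coefficient is therefore at most $(2e^2C_2)^m(M/m)^{2m}$. This is less than $2^M$ once $M\ge Cm$. $\square$
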